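\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Classical Solutions of the Swing Option BSPDE:\\
A Necessary and Sufficient Condition for RCLL Cashflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BD2} proved that the first-order backward SPDE for the price of a swing option has a unique classical solution if the cashflow is left-continuous in expectation (LCE). We determine exactly when a classical solution exists, for nonnegative RCLL cashflows whose supremum has a moment of some order $p>1$. The condition is that, at every time before maturity which is known strictly in advance, the left limit of the cashflow lies between the predictable projections of its lower and upper Snell envelopes. It holds in the LCE case and also for Brownian knock-out contracts, which are not LCE. Under this condition the value is continuously differentiable in the volume at all times outside a single null set, and we obtain a sharp modulus of continuity for the derivative. If the compensators of the two Snell envelopes are absolutely continuous, the second derivative satisfies a sharp inequality of P\'olya--Szeg\H{o} type. Finally, the derivative has a deterministic Lipschitz constant, uniformly in time, if and only if both compensators have one.
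\\[0.2cm]\emph{Keywords:} Backward SPDE, predictable jumps, rearrangement, Snell envelope, swing options.
\\[0.2cm]\emph{AMS classification:} 60H15; 60G40; 49L20; 91G20.
\end{abstract}

\section{Introduction}

The holder of a swing option collects a cashflow $X$ at a rate of her choice in $[0,L]$, until maturity $T$ or until she has used a total volume of one. Suppose that the volume $Y\le 1$ has been used at a stopping time $\tau\le T$, where $Y$ is $\F_\tau$-measurable. The option is then worth
\begin{equation}\label{value}
\bar J(\tau,Y)=\esssup_{u\in U(\tau,Y)}E_\tau\left[\int_\tau^Tu(s)X(s)\,ds\right].
\end{equation}
Here $E_\tau=E[\,\cdot\,|\F_\tau]$, and $U(\tau,Y)$ consists of the progressively measurable $[0,L]$-valued processes with $\int_\tau^Tu(s)ds\le 1-Y$. This formulation goes back to \citet{Ke}. For diffusion models it is treated by viscosity methods in \citet{BCV}.

Our \emph{standing assumptions} are as follows. The filtered space $(\Omega,\F,\mathbb F,P)$ satisfies the usual conditions. The process $X$ is nonnegative, adapted and right-continuous with left limits (RCLL), and
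\begin{equation}\label{moment}
\Xi:=\sup_{0\le t\le T}X(t)\in L^p(P)\quad\text{for some }p>1 .
\end{equation}
Since $X(T)$ does not affect (\ref{value}), we normalize $X(T):=X(T-)$.

\citet{BD1}, henceforth [BD1], constructed a version $J(t,y)$ of $\bar J(t,y)$ which is RCLL in $t$ and concave in $y$. They showed that it solves a backward stochastic partial differential equation (BSPDE) involving a one-sided derivative in $y$. The problem is nontrivial only for $y\in I_t:=(1-L(T-t),1)$. There, with $T_y:=T-(1-y)/L$, the classical form of the equation is
\begin{gather}
J(t,y)=L\,E_t\left[\int_t^{T_y}\bigl(X(s)+\partial_yJ(s,y)\bigr)_+ds+\int_{T_y}^TX(s)\,ds\right],\label{bspde}\\
J(t,1)=0,\qquad J(t,1-L(T-t))=L\,E_t\left[\int_t^TX(s)\,ds\right].\label{bc}
\end{gather}
Following \citet{BD2}, henceforth [BD2], we call a measurable random field on $\{(t,y);\,t\in[0,T],\ 1-L(T-t)\le y\le1\}$ a \emph{classical solution} if it has the three properties below. The field is continued as a constant in $y$ to the left of this domain.
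\begin{enumerate}
\item[a)] Outside one null set it is Lipschitz in $y$, with an integrable constant independent of $t$, and its left derivative in $y$ exists everywhere and is left-continuous in $y$.
\item[b)] For each $t$ it is almost surely continuously differentiable on $I_t$.
\item[c)] For each $t$ it satisfies (\ref{bc}) almost surely. For each $t$ and $y\in I_t$ the derivative in (\ref{bspde}) exists $ds\otimes P$-almost everywhere on $[t,T_y]\times\Omega$, and (\ref{bspde}) holds almost surely.
\end{enumerate}
The main theorem of [BD2] says that $J$ is the unique classical solution if $X$ is \emph{left-continuous in expectation} (LCE). This means that $E[X(\sigma_n)]\to E[X(\sigma)]$ whenever $[0,T]$-valued stopping times $\sigma_n$ increase to $\sigma$. The assumption excludes a knock-out at a Brownian barrier, and it excludes every jump of a deterministic tariff.

The aim of this paper is to find the exact condition. Let $\St_\tau$ be the set of stopping times with values in $[\tau,T]$, and consider the RCLL versions of the upper and lower Snell envelopes
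$$
Y^*(t)=\esssup_{\sigma\in\St_t}E_t[X(\sigma)],\qquad Y_*(t)=\essinf_{\sigma\in\St_t}E_t[X(\sigma)].
$$
We call a random time $S$ \emph{scheduled} if there is a deterministic $r\ge 0$ such that $S$ is $\F_r$-measurable and $r<S<T$. Scheduled times are predictable stopping times. Our condition is
\begin{equation}\tag{S}\label{S}
E[Y_*(S)|\F_{S-}]\le X(S-)\le E[Y^*(S)|\F_{S-}]\quad\text{a.s. for every scheduled time }S.
\end{equation}

\begin{thm}\label{thm:main}
Under the standing assumptions the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{S} holds.
\item[(ii)] The BSPDE \eqref{bspde}--\eqref{bc} has a classical solution.
\item[(iii)] For every $t\in[0,T)$, $J(t,\cdot)$ is almost surely continuously differentiable on $I_t$.
\item[(iv)] Almost surely, $J(t,\cdot)$ is continuously differentiable on $I_t$ for all $t\in[0,T)$ simultaneously.
\end{enumerate}
In this case $J$ is a classical solution, and every classical solution is a version of $J$.
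\end{thm}

The uniqueness assertion is taken from [BD2]. What is new is the equivalence. An LCE process satisfies $X(S-)=E[X(S)|\F_{S-}]$ at every predictable time $S$ with values in $(0,T)$. Condition (\ref{S}) weakens this in two ways: only scheduled times are tested, and the identity is replaced by two inequalities. Moreover, the null set in (iv) does not depend on $t$, whereas it does in [BD2].

In [BD1] and [BD2] the cashflow is only assumed to be right-continuous. We do not treat cashflows without left limits. Such cashflows are never LCE (Proposition \ref{prop:lce}), so Theorem \ref{thm:main} contains the main theorem of [BD2].

Our second result goes beyond continuity of the derivative. We write the Doob--Meyer decompositions as $Y^*=M^*-A^*$ and $Y_*=M_*+A_*$, where $M^*,M_*$ are martingales and $A^*,A_*$ are predictable, nondecreasing, integrable and start at zero. For $h>0$ put
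$$
\varpi_t(h)=\esssup\bigl\{E_t[X(\sigma)-X(\rho)];\ \sigma,\rho\in\St_t,\ |\sigma-\rho|\le h\bigr\}.
$$

\begin{thm}\label{thm:second}
Let the standing assumptions hold.
\begin{enumerate}
\item[(i)] Assume \eqref{S}. For every $t\in[0,T)$ and $h>0$, almost surely,
$$
|\partial_yJ(t,y)-\partial_yJ(t,y')|\le\varpi_t(h)\quad\text{for all }y,y'\in I_t\text{ with }|y-y'|\le Lh .
$$
\item[(ii)] Assume that $A^*$ and $A_*$ are absolutely continuous, with densities $a^*$ and $a_*$. Then \eqref{S} holds and, almost surely, $\partial_yJ(t,\cdot)$ is absolutely continuous on $I_t$ for all $t\in[0,T)$. For every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and every $t\in[0,T)$, almost surely,
\begin{equation}\label{PS}
\frac1L\int_{I_t}\Phi\bigl(L|\partial_y^2J(t,y)|\bigr)dy\le E_t\left[\int_t^T\bigl(\Phi(a^*(s))+\Phi(a_*(s))\bigr)ds\right].
\end{equation}
\item[(iii)] Let $K\ge0$ be a constant. The paths of $A^*$ and $A_*$ are almost surely $K$-Lipschitz if and only if, for every $t\in[0,T)$, $J(t,\cdot)$ almost surely has a $(K/L)$-Lipschitz derivative on $I_t$.
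\end{enumerate}
\end{thm}

The bounds in (i) and (ii) are sharp, see Example \ref{ex:sharp}. For deterministic $X$ the marginal value is, up to an affine change of variable, the decreasing rearrangement of $X$ on $[t,T]$. Thus (\ref{PS}) is a non-anticipative counterpart of the one-dimensional P\'olya--Szeg\H{o} inequality, for which we refer to \citet{Du}.

Among later works, \citet{Do} derives first-order BSPDEs with one-sided derivatives for several volume variables, and \citet{QW} prove uniqueness of viscosity solutions for stochastic Hamilton--Jacobi equations. To our knowledge LCE has remained the weakest general condition known to give a classical solution of (\ref{bspde})--(\ref{bc}).

Several of our tools have earlier sources. Bounding the marginal value by adding or removing a small volume, just before the optimal trajectory reaches the boundary, is the method of Section 4 in [BD2]. Our additional observation is that the resulting bounds can differ only if the trajectory arrives along a straight line, and that the arrival time is then known in advance. The explicit example $X=\one_{[0,\rho)}$ in [BD1] already links kinks of $J$ to atoms in the law of $\rho$. The proof of (\ref{PS}) uses the recursion for sequential assignment due to \citet{DLR} and \citet{Ken}.

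Section 2 collects the results that we quote and fixes the notation. Section 3 shows that (\ref{S}) is necessary. Section 4 shows that it is sufficient and gives examples. Theorem \ref{thm:second} is proved in Section 5.

\section{Recap of earlier results and notation}

The standing assumptions are in force unless stated otherwise. Relations between random variables are meant almost surely. The following facts are from [BD1]. They are restated in [BD2] as Proposition 2.1, Theorem 2.2 and Proposition 2.3.

\begin{prop}\label{prop:BD}
There is an adapted random field $J$ on $[0,T]\times(-\infty,1]$ with $J(\tau,Y)=\bar J(\tau,Y)$ for all pairs $(\tau,Y)$ as in \eqref{value}. Moreover:
\begin{enumerate}
\item[(i)] Outside one null set, $J$ is RCLL in $t$, concave in $y$, and Lipschitz in $y$ with an integrable constant independent of $t$.
\item[(ii)] The supremum in \eqref{value} is attained by a control which satisfies $\int_\tau^Tu(s)ds=1-Y$ on $\{L(T-\tau)\ge1-Y\}$.
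\item[(iii)] For every $(t,y)$, with $D_y^-$ denoting the left derivative,
$$
J(t,y)=L\,E_t\left[\int_t^T\bigl(X(s)+D_y^-J(s,y)\bigr)_+ds\right].
$$
\end{enumerate}
\end{prop}

We set $J=0$ on the null set in (i). The next result is Theorem 3.1 of [BD2], which does not require LCE.

\begin{thm}\label{thm:unique}
Every classical solution is a version of $\bar J$.
\end{thm}

It is convenient to measure the remaining volume in units of time. For $q\ge0$ put
$$
V(t,q)=J(t,1-Lq)/L .
$$
For $q>0$ let $m^-(t,q)\ge m^+(t,q)$ be the left and right derivatives of the concave function $V(t,\cdot)$. The interval $I_t$ corresponds to $0<q<T-t$. Where the derivatives exist, $\partial_qV=-\partial_yJ$ and $\partial_q^2V=L\,\partial_y^2J$.

For a stopping time $\tau$ and an $\F_\tau$-measurable $q\in[0,T-\tau]$, let $\V(\tau,q)$ be the set of progressively measurable $[0,1]$-valued processes $v$ on $[\tau,T]$ with $\int_\tau^Tv\,ds=q$. By Proposition \ref{prop:BD},
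$$
V(\tau,q)\ge E_\tau\left[\int_\tau^TvX\,ds\right]\quad\text{for all }v\in\V(\tau,q),
$$
and equality holds for at least one $v\in\V(\tau,q)$. Such a $v$ is called \emph{optimal}. We call $(\tau,q)$ an \emph{interior pair} if $0<q<T-\tau$.

We use the following standard facts on Snell envelopes, see \citet{ElK}. The formulas defining $Y^*$ and $Y_*$ remain valid at stopping times. The essential supremum and infimum in them are monotone limits along suitable sequences of stopping times. The processes $Y^*$ and $-Y_*$ are supermartingales of class (D), and $Y_*\le X\le Y^*$ with equality at $T$. The next lemma is also classical, and we include the short proof. We write $\Delta A(s)=A(s)-A(s-)$.

\begin{lem}\label{lem:snell}
(i) Almost surely, $dA^*$ is carried by $\{s;\,Y^*(s-)=X(s-)\}$ and $dA_*$ is carried by $\{s;\,Y_*(s-)=X(s-)\}$.\\
(ii) For every predictable stopping time $S$ with values in $(0,T]$,
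$$
\Delta A^*(S)=\bigl(X(S-)-E[Y^*(S)|\F_{S-}]\bigr)_+,\qquad
\Delta A_*(S)=\bigl(E[Y_*(S)|\F_{S-}]-X(S-)\bigr)_+ .
$$
In particular, $A^*$ and $A_*$ do not jump at $T$, and \eqref{S} holds if and only if $\Delta A^*(S)=\Delta A_*(S)=0$ for every scheduled time $S$.
\end{lem}

\begin{proof}
We treat $A^*$. The same argument with reversed signs applies to $A_*$.

(i) For rational $r\in[0,T)$ and $\varepsilon>0$ let $\kappa=\inf\{s\ge r;\,Y^*(s)\le X(s)+\varepsilon\}$. For $\sigma\in\St_r$, distinguishing the cases $\sigma\ge\kappa$ and $\sigma<\kappa$ gives
$$
E[Y^*(r)-X(\sigma)]=E[A^*(\sigma)-A^*(r)+Y^*(\sigma)-X(\sigma)]\ge E[(A^*(\kappa)-A^*(r))\wedge\varepsilon].
$$
The infimum of the left side over $\sigma$ is zero, so $dA^*$ does not charge $(r,\kappa]$. These countably many intervals cover $\{s;\,Y^*(s-)>X(s-)\}$.

(ii) We have $E[\Delta M^*(S)|\F_{S-}]=0$, and $\Delta A^*(S)$ is $\F_{S-}$-measurable. Hence
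$$
\Delta A^*(S)=Y^*(S-)-E[Y^*(S)|\F_{S-}]\ge X(S-)-E[Y^*(S)|\F_{S-}].
$$
By (i), equality holds on $\{\Delta A^*(S)>0\}$. This proves the formula. For $S=T$ use $Y^*(T)=X(T-)$.
\end{proof}

\section{Necessity of the condition}

In this section we prove the following implication.

\begin{thm}\label{thm:nec}
Suppose that, for every $t\in[0,T)$, $V(t,\cdot)$ is almost surely differentiable on $(0,T-t)$. Then \eqref{S} holds.
\end{thm}

We start with a perturbation lemma, which is a variant of Lemmas 4.4 and 4.5 in [BD2]. Let $w$ be a progressively measurable $[0,1]$-valued process on $[\tau,T]$. Denote by $\St(w)$ the set of stopping times $\sigma$ with values in $[\tau,T)$ such that, almost surely, $\int_\sigma^sw\,dr>0$ for all $s\in(\sigma,T]$. If $\kappa\in\St_\tau$ and $\int_\kappa^Tw\,dr>0$, then
$$
\pi_w(\kappa):=\inf\Bigl\{s\ge\kappa;\ \int_\kappa^sw\,dr>0\Bigr\}
$$
belongs to $\St(w)$, and $w=0$ almost everywhere on $[\kappa,\pi_w(\kappa)]$.

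\begin{lem}\label{lem:pert}
Let $(\tau,q)$ be an interior pair and let $v\in\V(\tau,q)$ be optimal. Then
$$
m^-(\tau,q)\le E_\tau[X(\sigma)]\ \text{ for }\sigma\in\St(v),\qquad
m^+(\tau,q)\ge E_\tau[X(\sigma)]\ \text{ for }\sigma\in\St(1-v).
$$
\end{lem}

\begin{proof}
Let $w$ be $v$ or $1-v$, and let $\sigma\in\St(w)$. The total mass $\ell=\int_\tau^Tw\,dr$ is positive and $\F_\tau$-measurable. Hence $s\mapsto\int_s^Tw\,dr$ is continuous and adapted on $[\tau,T]$. With $h_n=\ell/n$ define the stopping times
$$
\kappa_n=\sigma\wedge\inf\Bigl\{s\ge\tau;\ \int_s^Tw\,dr\le h_n\Bigr\},\qquad
\kappa_n'=\inf\Bigl\{s\ge\kappa_n;\ \int_{\kappa_n}^sw\,dr\ge h_n\Bigr\}.
$$
Since $\int_{\kappa_n}^Tw\,dr\ge h_n$, the process $\eta_n=w\one_{[\kappa_n,\kappa_n']}$ has total mass exactly $h_n$. As $\sigma\in\St(w)$, we have pathwise $\kappa_n=\sigma$ for large $n$, and $\kappa_n'\to\sigma$. Right-continuity of $X$ and domination by $\Xi$ give
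$$
E_\tau\left[h_n^{-1}\int_\tau^T\eta_nX\,dr\right]\longrightarrow E_\tau[X(\sigma)].
$$
If $w=v$, then $v-\eta_n\in\V(\tau,q-h_n)$, so $V(\tau,q)-V(\tau,q-h_n)\le E_\tau[\int_\tau^T\eta_nX\,dr]$. If $w=1-v$, then $v+\eta_n\in\V(\tau,q+h_n)$, so $V(\tau,q+h_n)-V(\tau,q)\ge E_\tau[\int_\tau^T\eta_nX\,dr]$. Divide by $h_n$ and let $n\to\infty$.
\end{proof}

A jump at a known date $S$ is felt at two volumes: the one which can just be spent before $S$, and the one which can just be spent after $S$.

\begin{lem}\label{lem:four}
Let $\tau$ be a stopping time, and let $S$ be $\F_\tau$-measurable with $\tau<S<T$. Then
\begin{align}
m^-(\tau,S-\tau)&\ge E_\tau\Bigl[\inf_{\tau\le s<S}X(s)\Bigr],& m^+(\tau,S-\tau)&\le E_\tau[Y^*(S)],\label{four1}\\
m^-(\tau,T-S)&\ge E_\tau[Y_*(S)],& m^+(\tau,T-S)&\le E_\tau\Bigl[\sup_{\tau\le s<S}X(s)\Bigr].\label{four2}
\end{align}
\end{lem}

\begin{proof}
Let $(\tau,q)$ be an interior pair with optimal control $v$. We apply Lemma \ref{lem:pert} in four situations.
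\begin{itemize}
\item If $q<S-\tau$, then $\int_\tau^S(1-v)dr>0$. Hence $\pi_{1-v}(\tau)<S$ and $m^+(\tau,q)\ge E_\tau[\inf_{[\tau,S)}X]$.
\item If $q>S-\tau$, then $\int_S^Tv\,dr>0$. Hence $m^-(\tau,q)\le E_\tau[X(\pi_v(S))]\le E_\tau[Y^*(S)]$.
\item If $q<T-S$, then $\int_S^T(1-v)dr>0$. Hence $m^+(\tau,q)\ge E_\tau[X(\pi_{1-v}(S))]\ge E_\tau[Y_*(S)]$.
\item If $q>T-S$, then $\int_\tau^Sv\,dr>0$. Hence $\pi_v(\tau)<S$ and $m^-(\tau,q)\le E_\tau[\sup_{[\tau,S)}X]$.
\end{itemize}
By concavity, $m^+(\tau,q)\to m^-(\tau,q_0)$ as $q\uparrow q_0$, and $m^-(\tau,q)\to m^+(\tau,q_0)$ as $q\downarrow q_0$. The claims follow by approximating $q_0=S-\tau$ and $q_0=T-S$ from either side by strictly monotone sequences of $\F_\tau$-measurable variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $S$ be $\F_r$-measurable with $r<S<T$. Let $\tau_n$ be the largest point of $\{r+k2^{-n};\,k=0,1,\dots\}$ which is strictly smaller than $S$. The $\tau_n$ are stopping times which announce $S$, so the $\sigma$-fields $\F_{\tau_n}$ increase to $\F_{S-}$. Each $\tau_n$ takes finitely many values, and therefore $V(\tau_n,\cdot)$ is almost surely differentiable on $(0,T-\tau_n)$. By Lemma \ref{lem:four},
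$$
E_{\tau_n}\Bigl[\inf_{\tau_n\le s<S}X(s)\Bigr]\le E_{\tau_n}[Y^*(S)],\qquad
E_{\tau_n}[Y_*(S)]\le E_{\tau_n}\Bigl[\sup_{\tau_n\le s<S}X(s)\Bigr].
$$
The infimum and the supremum both converge in $L^1$ to the $\F_{S-}$-measurable variable $X(S-)$. Martingale convergence now yields (\ref{S}).
\end{proof}

\section{Regularity of the value process}

Fix an interior pair $(\tau,q)$ and an optimal $v\in\V(\tau,q)$. For $s\in[\tau,T]$ put
$$
Q(s)=q-\int_\tau^sv\,dr=\int_s^Tv\,dr,\qquad \tilde Q(s)=T-s-Q(s)=\int_s^T(1-v)\,dr .
$$
These are the remaining exercise time and the remaining idle time. Both processes are adapted, continuous and nonincreasing. They are positive at $\tau$ and vanish at $T$. Define
$$
\zeta=\inf\{s\ge\tau;\ Q(s)\wedge\tilde Q(s)=0\},\qquad
\zeta_n=\inf\{s\ge\tau;\ Q(s)\wedge\tilde Q(s)\le1/n\}.
$$
Then $\tau\le\zeta_n<\zeta\le T$ and $\zeta_n\uparrow\zeta$. Hence $\zeta$ is predictable and $\F_\tau\subset\F_{\zeta-}$.

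\begin{thm}\label{thm:suff}
Assume \eqref{S}.\\
(i) For every interior pair $(\tau,q)$ and every optimal $v\in\V(\tau,q)$,
$$
m^-(\tau,q)=m^+(\tau,q)=E_\tau[X(\zeta-)].
$$
(ii) Almost surely, $V(t,\cdot)$ is continuously differentiable on $(0,T-t)$ for all $t\in[0,T)$.
\end{thm}

In the LCE case, (i) is equivalent to the formula $E_\tau[X(\zeta)]$ which follows from Lemma 4.3 and Theorem 4.7 of [BD2]. For the proof we need two lemmas, neither of which uses (\ref{S}). They concern the events
$$
H^*=\bigcup_n\{v=1\text{ a.e. on }[\zeta_n,\zeta]\},\qquad
H_*=\bigcup_n\{v=0\text{ a.e. on }[\zeta_n,\zeta]\}.
$$
On $H^*$ we have $\tilde Q(\zeta)=\tilde Q(\zeta_n)>0$ for large $n$, and on $H_*$ we have $Q(\zeta)=Q(\zeta_n)>0$ for large $n$. Consequently,
\begin{equation}\label{exit}
\zeta<T\text{ and }Q(\zeta)=0\ \text{ on }H^*,\qquad \zeta<T\text{ and }\tilde Q(\zeta)=0\ \text{ on }H_* .
\end{equation}

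\begin{lem}\label{lem:kink}
We have
\begin{align*}
m^+(\tau,q)&\ge E_\tau\bigl[X(\zeta-)-\one_{H^*}\Delta A^*(\zeta)\bigr],\\
m^-(\tau,q)&\le E_\tau\bigl[X(\zeta-)+\one_{H_*}\Delta A_*(\zeta)\bigr].
\end{align*}
\end{lem}

\begin{proof}
Since $\tilde Q(\zeta_n)>0$, the time $\rho_n=\pi_{1-v}(\zeta_n)$ belongs to $\St(1-v)$. The events
$$
H_n=\{\rho_n\ge\zeta\}=\{v=1\text{ a.e. on }[\zeta_n,\zeta]\}
$$
lie in $\F_{\rho_n}\cap\F_{\zeta-}$ and increase to $H^*$. Given $\rho\in\St_\zeta$, define the stopping times
$$
\hat\rho_n=\begin{cases}\rho\wedge\bigl(T-(T-\zeta)/n\bigr)&\text{on }H_n,\\ \rho_n&\text{otherwise.}\end{cases}
$$
By (\ref{exit}), on $H_n$ we have $\zeta\le\hat\rho_n<T$ and $1-v=1$ almost everywhere on $[\zeta,T]$. Thus $\hat\rho_n\in\St(1-v)$.

Outside $H^*$ we have $\zeta_n\le\hat\rho_n<\zeta$ for all $n$, so $X(\hat\rho_n)\to X(\zeta-)$. On $H^*$ we have $X(\hat\rho_n)\to X(\rho)$, where $X(T-)=X(T)$ is used if $\rho=T$. Lemma \ref{lem:pert} and dominated convergence give
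$$
m^+(\tau,q)\ge E_\tau\bigl[X(\zeta-)-\one_{H^*}\bigl(X(\zeta-)-E_\zeta[X(\rho)]\bigr)\bigr].
$$
Along a suitable sequence of stopping times $\rho$, $E_\zeta[X(\rho)]$ increases to $Y^*(\zeta)$. Since $H^*\in\F_{\zeta-}$ and $\F_\tau\subset\F_{\zeta-}$, we obtain
$$
m^+(\tau,q)\ge E_\tau\bigl[X(\zeta-)-\one_{H^*}\bigl(X(\zeta-)-E[Y^*(\zeta)|\F_{\zeta-}]\bigr)\bigr].
$$
The first claim now follows from Lemma \ref{lem:snell} (ii).

For the second claim repeat the construction with $\rho_n=\pi_v(\zeta_n)$. The events $\{\rho_n\ge\zeta\}$ then increase to $H_*$, where $v=1$ almost everywhere on $[\zeta,T]$. Hence $\hat\rho_n\in\St(v)$. The upper bound in Lemma \ref{lem:pert} and a sequence with $E_\zeta[X(\rho)]\downarrow Y_*(\zeta)$ yield
$$
m^-(\tau,q)\le E_\tau\bigl[X(\zeta-)+\one_{H_*}\bigl(E[Y_*(\zeta)|\F_{\zeta-}]-X(\zeta-)\bigr)\bigr],
$$
and Lemma \ref{lem:snell} (ii) applies again.
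\end{proof}

\begin{lem}\label{lem:sched}
There is a countable family $\mathcal T$ of scheduled times such that
$H^*\cup H_*\subset\bigcup_{S\in\mathcal T}\{\zeta=S\}$.
\end{lem}

\begin{proof}
For rational $r\in[0,T)$ put
$$
S_r=r+Q(r),\qquad \tilde S_r=r+\tilde Q(r)\qquad\text{on }\{\tau\le r<\zeta\},
$$
and $S_r=\tilde S_r=(r+T)/2$ elsewhere. These variables are $\F_r$-measurable. On $\{\tau\le r<\zeta\}$ the numbers $Q(r)$ and $\tilde Q(r)$ are positive with sum $T-r$. Hence $S_r$ and $\tilde S_r$ are scheduled.

For $\omega\in H^*$ choose $n$ with $v=1$ almost everywhere on $[\zeta_n,\zeta]$, and a rational $r\in[\zeta_n,\zeta)$. By (\ref{exit}), $Q(r)=\zeta-r$, which means $\zeta=S_r$. In the same way, for $\omega\in H_*$ we find a rational $r$ with $\zeta=\tilde S_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
(i) By (\ref{S}) and Lemmas \ref{lem:snell} and \ref{lem:sched}, $\Delta A^*(\zeta)=\Delta A_*(\zeta)=0$ on $H^*\cup H_*$. Lemma \ref{lem:kink} then gives $m^-(\tau,q)\le E_\tau[X(\zeta-)]\le m^+(\tau,q)$. Concavity forces equality.

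(ii) The field $V$ is adapted, RCLL in $t$ and continuous in $q$. Hence $V$ and $m^\pm$ are measurable for the product of the optional $\sigma$-field and the Borel $\sigma$-field in $q$. For rational $c$, the process
$$
q_c(t)=\int_0^{T-t}\one_{\{m^+(t,q)>c\}}\,dq
$$
is therefore optional, and so is the set
$$
\Gamma_c=\bigl\{(t,\omega);\ 0<q_c(t)<T-t,\ \ m^+(t,q_c(t))<m^-(t,q_c(t))\bigr\}.
$$
If $V(t,\omega,\cdot)$ is not differentiable at some $q\in(0,T-t)$, choose a rational $c$ with $m^+(t,q)<c<m^-(t,q)$. Then $q_c(t)=q$ by concavity, so $(t,\omega)\in\Gamma_c$. A differentiable concave function is continuously differentiable. It thus suffices to show that each $\Gamma_c$ is evanescent.

Suppose that $\Gamma_c$ is not. The optional section theorem provides a stopping time $\tau'$ and a constant $r<T$ such that $P(\tau'\le r)>0$ and $(\tau'(\omega),\omega)\in\Gamma_c$ on $\{\tau'\le r\}$. Put $\tau=\tau'\wedge r$. Let $q=q_c(\tau)$ on $\{\tau'\le r\}$ and $q=(T-r)/2$ elsewhere. Then $(\tau,q)$ is an interior pair with $P(m^+(\tau,q)<m^-(\tau,q))>0$, contradicting (i).
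\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:nec} gives (iii)$\Rightarrow$(i), and Theorem \ref{thm:suff} gives (i)$\Rightarrow$(iv).

Assume (iv). Then $J$ satisfies b), and a) follows from Proposition \ref{prop:BD} (i). For $y\le1-L(T-s)$ it is optimal to exercise at the rate $L$ throughout $[s,T]$, and for $y=1$ no exercise is possible. This gives (\ref{bc}) and shows that $D_y^-J(s,y)=0$ for $s\ge T_y$. For $y\in I_t$ and $t\le s<T_y$ we have $y\in I_s$, so $D_y^-J(s,y)=\partial_yJ(s,y)$. Proposition \ref{prop:BD} (iii) therefore turns into (\ref{bspde}). Thus $J$ is a classical solution and (ii) holds.

Assume (ii). By Theorem \ref{thm:unique} any classical solution is a version of $J$. Both fields are continuous in $y$, so for fixed $t$ they almost surely agree on all of $I_t$. Property b) now gives (iii).
\end{proof}

We next check that the hypotheses of [BD2] imply ours.

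\begin{prop}\label{prop:lce}
Let $X$ be nonnegative, adapted, right-continuous and LCE, and let \eqref{moment} hold. Then $X$ almost surely has left limits, and \eqref{S} holds after the normalization $X(T):=X(T-)$.
\end{prop}

\begin{proof}
The first part is the usual crossing argument. Fix rationals $a<b$, put $\sigma_0=0$ and
$$
\sigma_{2k-1}=\inf\{s\ge\sigma_{2k-2};X(s)<a\}\wedge T,\qquad
\sigma_{2k}=\inf\{s\ge\sigma_{2k-1};X(s)>b\}\wedge T .
$$
On $H=\{\sigma_k<T\text{ for all }k\}$ we have $X(\sigma_{2k})-X(\sigma_{2k-1})\ge b-a$. Outside $H$ this difference is eventually zero. It is bounded by $\Xi$ in absolute value, and its expectation tends to zero by LCE. Hence $P(H)=0$ for all $a<b$, and left limits exist.

Let $S$ be scheduled and announced by $(\tau_n)$, and let $F\in\F_{\tau_k}$. Applying LCE to $\tau_n\one_F+T\one_{F^c}$, $n\ge k$, gives $E[\one_F(X(S)-X(S-))]=0$. Thus $X(S-)=E[X(S)|\F_{S-}]$. As $S<T$, this is unaffected by the normalization. Now (\ref{S}) follows from $Y_*\le X\le Y^*$.
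\end{proof}

The following examples illustrate the two ways in which (\ref{S}) is weaker than LCE.

\begin{exmp}
Let $B$ be an $\mathbb F$-Brownian motion starting at zero, and let $\varrho$ be its hitting time of the level one. Consider the knock-out cashflow $X(t)=G(t)\one_{\{t<\varrho\}}$, where $G$ is positive, adapted and continuous with supremum in $L^p$. If $\varrho_n$ is the hitting time of $1-1/n$, then
$$
\lim_{n\to\infty}E[X(\varrho_n\wedge T)]-E[X(\varrho\wedge T)]=E[G(\varrho)\one_{\{\varrho\le T\}}]>0,
$$
so $X$ is not LCE. Now let $S$ be $\F_r$-measurable with $r<S<T$. Given $\F_r$, the variable $B(S)$ is Gaussian with variance $S-r>0$, so $P(S=\varrho)=0$. Therefore $X(S-)=X(S)\in[Y_*(S),Y^*(S)]$, and conditioning on $\F_{S-}$ gives (\ref{S}). The BSPDE has a unique classical solution.
\end{exmp}

\begin{exmp}
For deterministic $X$, condition (\ref{S}) reads
$$
\inf_{[s,T]}X\le X(s-)\le\sup_{[s,T]}X\qquad\text{for all }s\in(0,T).
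$$
Take $X(t)=t-\lfloor t\rfloor$ for $t<T$, which is not LCE when $T>1$. For $T=3/2$ the condition fails at $s=1$, and there is no classical solution. For $T=2$ it holds. In that case $Y^*\equiv1$ and $Y_*(t)=(t-1)_+$, so $\partial_yJ$ is even $(1/L)$-Lipschitz by Theorem \ref{thm:second} (iii).
\end{exmp}

\section{Estimates for the marginal value}

Theorem \ref{thm:second} will be derived from two propositions. The first concerns the modulus of continuity.

\begin{prop}\label{prop:mod}
For deterministic $t$, $h$ and $0<q<q'<T-t$ with $q'-q<h$,
$$
m^-(t,q)-m^+(t,q')\le\varpi_t(h).
$$
\end{prop}

\begin{proof}
Put $d=q'-q$. We first construct ordered optimal controls by an exchange argument from [BD1]. Let $v\in\V(t,q)$ and $\hat v\in\V(t,q')$ be optimal. Then $\int_t^T(\hat v-v)_+dr\ge d$. Let $\eta$ be equal to $(\hat v-v)_+$ until its integral reaches $d$, and zero afterwards. We have $v':=v+\eta\in\V(t,q')$ and $\hat v-\eta\in\V(t,q)$. The rewards of these two controls add up to $V(t,q)+V(t,q')$, so $v'$ is optimal.

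In this proof, let $\zeta$ be the first time $s\geq t$ at which $\int_s^Tv\,dr\wedge\int_s^T(1-v')dr$ vanishes, and $\zeta_n$ the first time at which it is at most $1/n$. Again $\zeta_n<\zeta$ and $\zeta_n\uparrow\zeta$. Put $\sigma_n=\pi_v(\zeta_n)$ and $\rho_n=\pi_{1-v'}(\zeta_n)$. If $\int_\zeta^Tv\,dr=0$, then $\sigma_n<\zeta$ and
$$
\rho_n-\zeta_n=\int_{\zeta_n}^{\rho_n}(v+\eta)\,dr\le\zeta-\zeta_n+d .
$$
If $\int_\zeta^T(1-v')dr=0$, then $\rho_n<\zeta$ and
$$
\sigma_n-\zeta_n=\int_{\zeta_n}^{\sigma_n}(1-v'+\eta)\,dr\le\zeta-\zeta_n+d .
$$
In both cases $\sigma_n,\rho_n\in[\zeta_n,\zeta+d]$. Hence, pathwise, $|\sigma_n-\rho_n|\le h$ for large $n$.

The stopping times $\sigma_n\wedge(\rho_n+h)$ and $\rho_n\wedge(\sigma_n+h)$ are at most $h$ apart, and they equal $\sigma_n$ and $\rho_n$ on $\{|\sigma_n-\rho_n|\le h\}$. By Lemma \ref{lem:pert},
$$
m^-(t,q)-m^+(t,q')\le E_t[X(\sigma_n)-X(\rho_n)]\le\varpi_t(h)+2E_t\bigl[\Xi\,\one_{\{|\sigma_n-\rho_n|>h\}}\bigr].
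$$
The last term tends to zero by dominated convergence.
\end{proof}

We turn to the second derivative. Since $V(t,\cdot)$ is concave and Lipschitz, the distribution $-\partial_q^2V(t,\cdot)$ is a finite nonnegative measure $\mu_t$ on $(0,T-t)$. Write its Lebesgue decomposition as $\mu_t(dq)=f_t(q)dq+\mu_t^{\rm s}(dq)$.

\begin{prop}\label{prop:c}
Assume that $A^*$ and $A_*$ are absolutely continuous, with (predictable) densities $a^*$ and $a_*$. For $c\ge0$ let $R_c$ be the RCLL version of
$$
R_c(t)=E_t\left[\int_t^T\bigl((a^*(s)-c)_++(a_*(s)-c)_+\bigr)ds\right].
$$
Then, for every $c\geq 0$, almost surely,
\begin{equation}\label{cbound}
\int_0^{T-t}(f_t(q)-c)_+\,dq+\mu_t^{\rm s}\bigl((0,T-t)\bigr)\le R_c(t)\quad\text{for all }t\in[0,T).
\end{equation}
\end{prop}

The proof uses a time grid which is later averaged over its shifts. Fix $t<T$, $c\ge0$, $N\ge2$ and $\theta\in[0,1)$, and put
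$$
\delta=(T-t)/N,\qquad t_j=t+(j-1+\theta)\delta,\quad j=1,\dots,N .
$$
We define random vectors $b_j\in[0,\infty)^{N-j+1}$ with nonincreasing entries by backward recursion. Start with $b_N=(X(t_N))$. For $1\le j<N$ let $\hat b_j=E_{t_j}[b_{j+1}]$, and obtain $b_j$ by inserting $X(t_j)$ into $\hat b_j$ at a place which keeps the order. Finally put $b_0=E_t[b_1]$. This is the recursion of \citet{DLR} and \citet{Ken}. For such a vector $b$ and $x\ge0$ set
$$
W(b,x)=\sum_kb(k)\,\bigl((x-k+1)_+\wedge1\bigr).
$$
The function $W(b,\cdot)$ is piecewise linear, with slope $b(k)$ on $(k-1,k)$.

\begin{lem}\label{lem:approx}
For $0\le q\le T-t$ we have $|V(t,q)-\delta W(b_0,q/\delta)|\le E_t[\varepsilon_\delta]$, where
$$
\varepsilon_\delta=\delta\,\Xi+\int_0^T\sup_{r\in[0,T],\,|r-s|\le\delta}|X(r)-X(s)|\,ds .
$$
Moreover, $E[\varepsilon_\delta]\to0$ as $\delta\to0$.
\end{lem}

\begin{proof}
$W(b,x)$ is the maximum of $\sum_kz_kb(k)$ over all $z_k\in[0,1]$ with $\sum_kz_k\le x$. Therefore
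$$
W(b_j,x)=\max_{0\le w\le1\wedge x}\bigl\{wX(t_j)+W(\hat b_j,x-w)\bigr\},\qquad 1\le j<N,
$$
with the measurable maximizer $w=(x-\#\{k;\hat b_j(k)>X(t_j)\})_+\wedge1$. Also, $W(\hat b_j,x')=E_{t_j}[W(b_{j+1},x')]$ for $\F_{t_j}$-measurable $x'\geq 0$. By backward induction, $W(b_0,x)$ is the maximum of $E_t[\sum_jw_jX(t_j)]$ over $\F_{t_j}$-measurable $w_j\in[0,1]$ with $\sum_jw_j\le x$.

Take $x=q/\delta$. Given such weights $(w_j)$, the process $v=\sum_jw_j\one_{[t_j,(t_j+\delta)\wedge T)}$ satisfies $Lv\in U(t,1-Lq)$ and
$$
\int_t^TvX\,ds\ge\delta\sum_jw_jX(t_j)-\varepsilon_\delta .
$$
Conversely, given $v\in\V(t,q)$, the weights $w_j=\delta^{-1}\int_{(t_j-\delta)\vee t}^{t_j}v\,ds$ are admissible and
$$
\int_t^TvX\,ds\le\delta\sum_jw_jX(t_j)+\varepsilon_\delta .
$$
This proves the estimate. The last assertion follows by dominated convergence, since each path of $X$ has at most countably many discontinuities.
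\end{proof}

Put $\psi(x)=(x-c\delta)_+$. We measure the gaps between consecutive entries of a vector by $\Psi(b)=\sum_k\psi(b(k)-b(k+1))$. For $1\le j<N$ define
$$
\alpha_j=\bigl(X(t_j)-\hat b_j(1)\bigr)_+,\qquad \beta_j=\bigl(\hat b_j(N-j)-X(t_j)\bigr)_+ .
$$

\begin{lem}\label{lem:gaps}
We have $\Psi(b_0)\le E_t\bigl[\sum_{j=1}^{N-1}(\psi(\alpha_j)+\psi(\beta_j))\bigr]$.
\end{lem}

\begin{proof}
Inserting $X(t_j)$ into $\hat b_j$ either splits one gap into two, or adds a gap of length $\alpha_j$ or $\beta_j$ at one end. Splitting does not increase $\Psi$, because $\psi(x)+\psi(x')\le\psi(x+x')$ for $x,x'\ge0$. As $\Psi$ is convex, Jensen's inequality gives
$$
\Psi(b_j)\le\Psi(\hat b_j)+\psi(\alpha_j)+\psi(\beta_j)\le E_{t_j}[\Psi(b_{j+1})]+\psi(\alpha_j)+\psi(\beta_j).
$$
Iterate, using $\Psi(b_N)=0$ and $\Psi(b_0)\le E_t[\Psi(b_1)]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:c}]
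\emph{Step 1: comparison of $\alpha_j$ with $a^*$.} The first entries satisfy
$$
b_j(1)=X(t_j)\vee E_{t_j}[b_{j+1}(1)]=\alpha_j+E_{t_j}[b_{j+1}(1)].
$$
By backward induction $b_j(1)\le Y^*(t_j)$. Telescoping gives
\begin{equation}\label{total}
E_t\Bigl[\sum_{j=1}^{N-1}\alpha_j\Bigr]\le Y^*(t)-E_t[X(t_N)]=E_t\Bigl[\int_t^Ta^*ds+X(T)-X(t_N)\Bigr].
\end{equation}
Extend $a^*$ by zero after $T$ and define, by optional projection,
$$
a_\delta(s)=\one_{\{X(s)=Y^*(s)\}}\,E_s\Bigl[\frac1\delta\int_s^{s+\delta}a^*dr\Bigr].
$$
On $\{X(t_j)=Y^*(t_j)\}$ we have $\alpha_j\ge Y^*(t_j)-E_{t_j}[Y^*(t_{j+1})]$. Hence $\alpha_j\ge\delta a_\delta(t_j)$ almost surely, and
\begin{equation}\label{trunc}
\psi(\alpha_j)=\alpha_j-\alpha_j\wedge(c\delta)\le\alpha_j-\delta\,\bigl(a_\delta(t_j)\wedge c\bigr).
\end{equation}
The paths of $X$ and $Y^*$ have at most countably many jumps. Lemma \ref{lem:snell} (i) therefore shows that $a^*=\one_{\{X=Y^*\}}a^*$ holds $ds\otimes P$-almost everywhere. Since $a^*$ is adapted and integrable, it follows that
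\begin{equation}\label{L1}
E\int_0^T|a_\delta(s)-a^*(s)|\,ds\le E\int_0^T\Bigl|\frac1\delta\int_s^{s+\delta}a^*dr-a^*(s)\Bigr|\,ds\longrightarrow0\quad(\delta\to0).
\end{equation}

\emph{Step 2: averaging over the shift.} Fix $F\in\F_t$. By (\ref{total}) and (\ref{trunc}), $E[\one_F\sum_j\psi(\alpha_j)]$ is at most
$$
g_N(\theta):=E\Bigl[\one_F\Bigl(\int_t^Ta^*ds+X(T)-X(t_N)-\delta\sum_{j=1}^{N-1}\bigl(a_\delta(t_j)\wedge c\bigr)\Bigr)\Bigr].
$$
We have
$$
\int_0^1\delta\sum_{j=1}^{N-1}\bigl(a_\delta(t_j)\wedge c\bigr)d\theta=\int_t^{T-\delta}(a_\delta\wedge c)\,ds .
$$
Furthermore $X(t_N)\to X(T)$ in $L^1$, uniformly in $\theta$, because $t_N\in[T-\delta,T)$. Together with (\ref{L1}) this yields
$$
\lim_{N\to\infty}\int_0^1g_N(\theta)\,d\theta=E\Bigl[\one_F\int_t^T(a^*-c)_+ds\Bigr].
$$
The last entry of $b_j$ equals $X(t_j)\wedge\hat b_j(N-j)=\hat b_j(N-j)-\beta_j$, and it is at least $Y_*(t_j)$. The same argument with reversed signs therefore bounds $E[\one_F\sum_j\psi(\beta_j)]$ by a function $\tilde g_N(\theta)$ whose integral over $\theta$ tends to $E[\one_F\int_t^T(a_*-c)_+ds]$.

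\emph{Step 3: passage to the limit.} Let $\varphi\in C_c^2((0,T-t))$ with $0\le\varphi\le1$. By Lemma \ref{lem:approx} and two integrations by parts,
\begin{align*}
\int\varphi\,d\mu_t=-\int V(t,q)\varphi''(q)\,dq
&\le\sum_{k=1}^{N-1}\varphi(k\delta)\bigl(b_0(k)-b_0(k+1)\bigr)+\|\varphi''\|_{L^1}E_t[\varepsilon_\delta]\\
&\le\Psi(b_0)+c\delta\sum_{k=1}^{N-1}\varphi(k\delta)+\|\varphi''\|_{L^1}E_t[\varepsilon_\delta].
\end{align*}
By Lemma \ref{lem:gaps} and Step 2 we get, for every $\theta$,
$$
E\Bigl[\one_F\Bigl(\int\varphi\,d\mu_t-c\delta\sum_{k=1}^{N-1}\varphi(k\delta)\Bigr)\Bigr]\le g_N(\theta)+\tilde g_N(\theta)+\|\varphi''\|_{L^1}E[\varepsilon_\delta].
$$
The left side does not depend on $\theta$. Integrate over $\theta$ and let $N\to\infty$. As $F\in\F_t$ is arbitrary,
\begin{equation}\label{test}
-\int V(t,q)\varphi''(q)\,dq-c\int\varphi(q)\,dq\le R_c(t)\quad\text{a.s.}
\end{equation}

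\emph{Step 4: a single null set.} For each compact interval in $(0,T)$ with rational endpoints, choose a countable, uniformly dense subset of the $[0,1]$-valued $C^2$-functions supported in it. Let $\mathcal D$ be the union of these sets. For $\varphi\in\mathcal D$, the times $t\geq 0$ with $\operatorname{supp}\varphi\subset(0,T-t)$ form an interval which is open on the right. Both sides of (\ref{test}) are right-continuous in $t$. Hence, outside one null set, (\ref{test}) holds for all $\varphi\in\mathcal D$ and all such $t$.

For fixed $t$ and $\omega$, the supremum of the left side of (\ref{test}) over these $\varphi$ is the total mass of the positive part of the signed measure $\mu_t(dq)-c\,dq$ on $(0,T-t)$. This mass is the left side of (\ref{cbound}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
(i) Apply Proposition \ref{prop:mod} to rational $q,q'$, and extend the bound by the continuity of $\partial_qV(t,\cdot)$.

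(ii) Condition (\ref{S}) holds by Lemma \ref{lem:snell}. The process $R_c$ is a nonnegative supermartingale, and $E[R_c(0)]\to0$ as $c\to\infty$. By the maximal inequality, $\sup_tR_c(t)\to0$ almost surely along some sequence $c\to\infty$. Thus (\ref{cbound}) shows that, almost surely, $\mu_t^{\rm s}=0$ for all $t$. This is the asserted absolute continuity, and $f_t(q)=L|\partial_y^2J(t,1-Lq)|$ for almost every $q$.

After the substitution $y=1-Lq$, (\ref{cbound}) becomes (\ref{PS}) for $\Phi(x)=(x-c)_+$. A general $\Phi$ is the increasing limit of maxima of zero and finitely many of its supporting lines. Each such maximum is a finite sum of nonnegative multiples of functions $(x-c)_+$ with $c\ge0$. Monotone convergence gives (\ref{PS}).

(iii) If $A^*$ and $A_*$ are $K$-Lipschitz, then $R_K=0$. By (\ref{cbound}), $\mu_t(dq)\le K\,dq$, so $\partial_yJ(t,\cdot)$ is $(K/L)$-Lipschitz.

Conversely, suppose that for every $t<T$ the derivative $m(t,\cdot)=\partial_qV(t,\cdot)$ almost surely exists and is $K$-Lipschitz on $(0,T-t)$. For $\sigma\in\St_t$ and $0<\varepsilon<T-t$ put $\sigma_\varepsilon=\sigma\wedge(T-\varepsilon)$ and $v=\one_{[\sigma_\varepsilon,\sigma_\varepsilon+\varepsilon]}$. Then $v\in\V(t,\varepsilon)$ and $1-v\in\V(t,T-t-\varepsilon)$, whence
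$$
V(t,T-t)-V(t,T-t-\varepsilon)\le E_t\Bigl[\int_{\sigma_\varepsilon}^{\sigma_\varepsilon+\varepsilon}X\,ds\Bigr]\le V(t,\varepsilon).
$$
Divide by $\varepsilon$, let $\varepsilon\downarrow0$ and optimize over $\sigma$. This gives $m(t,0+)\ge Y^*(t)$ and $m(t,(T-t)-)\le Y_*(t)$. For $0<h<T-t$, Lemma \ref{lem:four} with $S=t+h$ now yields
\begin{align*}
E_t[A^*(t+h)-A^*(t)]&=Y^*(t)-E_t[Y^*(t+h)]\le m(t,0+)-m(t,h)\le Kh,\\
E_t[A_*(t+h)-A_*(t)]&=E_t[Y_*(t+h)]-Y_*(t)\le m(t,T-t-h)-m(t,(T-t)-)\le Kh .
\end{align*}
So $Ks-A^*(s)$ and $Ks-A_*(s)$ are predictable submartingales of integrable variation on $[0,T)$. By uniqueness of the Doob--Meyer decomposition they are nondecreasing. Since $A^*$ and $A_*$ do not jump at $T$, both are $K$-Lipschitz on $[0,T]$.
\end{proof}

If the cashflow has an absolutely continuous drift, the Snell envelopes can be eliminated from (\ref{PS}). The martingale part then does not enter the estimate.

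\begin{cor}
In addition to the standing assumptions, let $X(t)=M(t)+\int_0^t\gamma(s)ds$, where $M$ is a martingale and $\gamma$ is progressively measurable with $E\int_0^T|\gamma|ds<\infty$. Then Theorem \ref{thm:second} (ii) applies, and for $\Phi$ and $t$ as there
$$
\frac1L\int_{I_t}\Phi\bigl(L|\partial_y^2J(t,y)|\bigr)dy\le E_t\left[\int_t^T\Phi(|\gamma(s)|)\,ds\right].
$$
If $|\gamma|\le K$, then $\partial_yJ(t,\cdot)$ is $(K/L)$-Lipschitz on $I_t$.
\end{cor}

\begin{proof}
For $s\le r\le T$ and $\sigma\in\St_s$, optional sampling gives
$$
E_s[X(\sigma)]=E_s\Bigl[X(\sigma\vee r)-\int_\sigma^{\sigma\vee r}\gamma\,dz\Bigr]\le E_s\Bigl[Y^*(r)+\int_s^r(-\gamma)_+dz\Bigr].
$$
Taking the essential supremum over $\sigma$ shows that $\int_0^\cdot(-\gamma)_+dz-A^*$ is a submartingale. It is predictable and of integrable variation, hence nondecreasing. Thus $A^*$ is absolutely continuous with $a^*\le(-\gamma)_+$. In the same way $a_*\le(\gamma)_+$. Since $\Phi$ is nondecreasing with $\Phi(0)=0$, we get $\Phi(a^*)+\Phi(a_*)\le\Phi(|\gamma|)$. The claims follow from Theorem \ref{thm:second} (ii) and (iii).
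\end{proof}

\begin{exmp}\label{ex:sharp}
(i) Let $X$ be deterministic, nonincreasing and absolutely continuous. Then $\partial_qV(t,q)=X(t+q)$, $a^*=-X'$ and $a_*=0$. Hence (\ref{PS}) is an equality for every $\Phi$, and $\varpi_t$ is exactly the modulus of continuity of $\partial_qV(t,\cdot)$.

(ii) Let $X=(\Pi-k)_+$ be a call on a price with deterministic initial value and dynamics $d\Pi=\gamma\,dt+\nu\,dB$. Here $B$ is an $\mathbb F$-Brownian motion, and $\gamma,\nu$ are progressively measurable and bounded in absolute value by a constant $C$. Then $X$ is continuous and $\varpi_t(h)\le C(h+\sqrt h)$ by It\^o's isometry. Hence $\partial_yJ(t,\cdot)$ is H\"older continuous of order $1/2$ on $I_t$. The exponent cannot be improved in general. Indeed, $X=(B)_+$ is a submartingale, so exercising as late as possible is optimal by Corollary 2.4 of [BD2], and $\partial_qV(0,q)=\sqrt{(T-q)/(2\pi)}$.
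\end{exmp}

\end{document}
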